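\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\J}{\mathcal J}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{Inverse Q-Learning for Linear Quadratic Problems with Poisson Jumps:\\ A System-Independent Convergence Rate and Oracle Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

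\begin{abstract}
We study how many evaluations are needed to learn a cost functional that reproduces an expert's feedback gain in a linear system with Brownian noise and Poisson jumps. The expert is optimal for unknown positive definite weights, and evaluations are exact. We show that the inverse Q-learning recursion of Du, Li, Li and Xu can diverge under the hypotheses of their convergence theorem. We replace it by an algorithm that also evaluates a derivative of the expert's second moments. When both weights are learned, the relative excess cost of the $k$-th learned policy, measured by the expert's true cost, is at most $\kappa^4/k^2$ from any positive definite start. Here $\kappa$ is the condition number of the true weights relative to the initial ones. The dimensions, the coefficients and the jump intensity do not enter. If all cuts are stored, exactly equivalent weights are found within $mn$ rounds for $n$ states and $m$ inputs. For deterministic methods using these two evaluations, we prove that the order $mn$ is optimal when $n\ge2m+6$, and that the absolute form of our $k^{-2}$ bound is optimal in order when $m=1$ and $n\ge8k+7$. Without the moment evaluation, no deterministic method can guarantee any progress during the first $(n-5)/2$ rounds.
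\end{abstract}

\noindent\textbf{Keywords:} Inverse optimal control, inverse Q-learning, Poisson jumps, convergence rate, oracle complexity.

\section{Introduction}
Inverse optimal control (IOC) asks for a cost functional under which an observed feedback law is optimal. Its linear quadratic (LQ) version goes back to Kalman \cite{Kalman}. For known systems with state- and control-dependent Brownian noise, G\"unther \emph{et al.} \cite{Gunther} recently described all solutions as the positive definite elements of the kernel of a linear map. When the dynamics are unknown, the problem belongs to inverse reinforcement learning (IRL) \cite{Ng,Abbeel}, and this map is accessed by evaluating candidate weights on data.

One family of IRL algorithms evaluates the expert's policy, improves it, and increases the state weight by a quadratic expression in the gain error. Xue \emph{et al.} \cite{Xue} used this approach for deterministic tracking, and Sun and Jia \cite{Sun} carried it over to diffusions. Du \emph{et al.} \cite{Du} gave model-free versions for systems with Poisson jumps. Their main result \cite[Theorem 3.2]{Du} asserts convergence, without a rate, whenever the prescribed input weight admits an equivalent state weight lying above the initial one.

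Quantitative results have come from other formulations. Cai \emph{et al.} \cite{Cai} proved convergence rates for adversarial imitation of a discrete-time regulator, with step sizes restricted by system-dependent constants. Yu \emph{et al.} \cite{Yu} obtained an $O(1/k)$ rate for a convex reformulation of deterministic model-free IOC. Nguyen and Dao \cite{Nguyen} replaced the iteration by a single convex program. To our knowledge, neither a convergence bound that is uniform over all systems nor a lower bound on the number of evaluations has been given for the inverse LQ problem.

This paper provides both, for the full model of \cite{Du}. A new algorithm is needed, because \cite[Theorem 3.2]{Du} is false as stated (Proposition \ref{p:counter}). The contributions are the following.
\begin{enumerate}[1)]
\item We bound the sensitivity of the optimality residual to the weights by a constant that does not involve the system (Proposition \ref{p:key}). This leads to an algorithm without step sizes whose relative excess cost is at most $\kappa^4/k^2$ (Theorem \ref{t:main}). If the input weight is learned too, any positive definite start is allowed. If it is prescribed, the non-strict form of the hypothesis of \cite{Du} suffices.
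\item Every output gain is stabilizing. The weights converge to an equivalent pair, linearly under the hypothesis of \cite{Du}, and within $mn$ rounds if all cuts are stored. The implementation uses the off-policy data and rank condition of \cite[Section 4]{Du}.
\item We prove lower bounds for all deterministic methods that use the same two evaluations (Theorem \ref{t:lower}). In sufficiently high state dimension they match the order $mn$ and, for one input, the order $k^{-2}$ of our absolute bound. They also show that no deterministic update rule based on Q-function evaluations alone has a dimension-free rate.
\end{enumerate}

Several tools are borrowed. Orthogonal residuals come from Craig's method \cite{Craig}, and our averaging is minimal residual smoothing \cite{Zhou}. Projections onto cuts are used in level and Polyak-type methods, which attain $O(k^{-2})$ rates in terms of a smoothness constant \cite{Lan,Deng}. The proof of linear convergence follows the pattern of \cite{Bauschke}. Updating a cost by comparing moments is in the spirit of \cite{Abbeel}. The adversary in the lower bounds is of the type used by Nemirovsky \cite{Nem}, and the gap between methods with and without transposed products is known for linear equations \cite{DEM}. What we add is the system-independent estimate, its transfer to the expert's true cost, and jump systems that realize the hard linear equations.

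Section 2 formulates the problem and gives the counterexample. Section 3 presents and analyzes the algorithm. Section 4 contains the lower bounds, Section 5 gives examples, and Section 6 concludes.

\emph{Notation}: $\mathbb S^n$ denotes the symmetric $n\times n$ matrices, with the semidefinite order. A weight pair $(N,R)\in\mathbb S^n\times\mathbb S^m$ is identified with $\Theta=\diag(N,R)$, and it need not be definite unless this is stated. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\e_j$ for the coordinate vectors, and $\vect$ for column stacking. $L^2_{\mathbb F}$ is the space of progressively measurable processes $f$ with $\E\int_0^\infty|f|^2ds<\infty$. Controls are taken predictable.

\section{Preliminaries and Problem Formulation}
Let $W$ be a scalar Brownian motion. Let $\widetilde N$ be an independent compensated Poisson random measure with intensity $\lambda(de)ds$ on $\mathcal E=\R\setminus\{0\}$. The state $X\in\R^n$ and the control $u\in\R^m$ satisfy
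\begin{equation}\label{sys}
dX=(AX+Bu)ds+(CX+Du)dW+\int_{\mathcal E}\big(E(e)X(s-)+F(e)u\big)\widetilde N(ds,de),
\end{equation}
where $E$ and $F$ are square integrable with respect to $\lambda$. Unless stated otherwise, $X(0)=\xi$ is independent of the noise and $\Sigma_0=\E[\xi\xi^\top]>0$. A solution $z=(X,u)$ is \emph{admissible} if it lies in $L^2_{\mathbb F}$, and its cost is $\J_\Theta(z)=\E\int_0^\infty z^\top\Theta z\,ds$. A gain $K$ is a \emph{stabilizer} if $u=KX$ gives $\E|X(s)|^2\to0$ from every initial state.

For $P\in\mathbb S^n$, put
\begin{align*}
\mathcal M_P(x,u)={}&2x^\top P(Ax+Bu)+(Cx+Du)^\top P(Cx+Du)\\
&+\int_{\mathcal E}(E(e)x+F(e)u)^\top P(E(e)x+F(e)u)\lambda(de),
\end{align*}
and define $\mathcal L_KP\in\mathbb S^n$ by $x^\top(\mathcal L_KP)x=\mathcal M_P(x,Kx)$. It\^o's formula reads
\begin{equation}\label{ito}
\E[X(t)^\top PX(t)]-\E[X(0)^\top PX(0)]=\E\int_0^t\mathcal M_P(X,u)ds.
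\end{equation}
We use the standard Lyapunov criterion in the form recorded in \cite[Lemma 2.1]{Du}.

\begin{lemma}\label{l:lyap}
$K$ is a stabilizer if and only if $\mathcal L_KP<0$ for some $P>0$. In that case $\mathcal L_K$ is invertible, and $-\mathcal L_K^{-1}$ preserves positive semidefiniteness and positive definiteness.
\end{lemma}

For a stabilizer $K$, let $\Sigma_K=\E\int_0^\infty XX^\top ds>0$ under $u=KX$, and set
\[
S(K)=\diag(\Sigma_K,K\Sigma_KK^\top),\qquad J_\Theta(K)=\tr(\Theta S(K)).
\]
Thus $J_\Theta(K)$ is the cost of $K$. The stabilizers form an open set, on which $S$ is smooth because $\tr(N\Sigma_K)=-\tr(\Sigma_0\mathcal L_K^{-1}N)$.

\begin{assumption}\label{a:expert}
The expert's gain $K_\T$ is the optimal stabilizer for an unknown pair $\Theta_\T=(N_\T,R_\T)>0$. The learner knows $K_\T$ and $\Sigma:=\Sigma_{K_\T}$, but not the coefficients of \eqref{sys} or $\lambda$.
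\end{assumption}

This assumption holds throughout. Section 3.2 shows how to obtain $\Sigma$ from off-policy data. A pair $\Theta>0$ is called \emph{equivalent} if its optimal gain is $K_\T$. We treat the inverse stochastic LQ problem of \cite{Du} and a variant.

\medskip\noindent\textbf{Problem (ISLQ):} Given $R^{(0)}>0$, find an equivalent pair $(N,R^{(0)})$.

\smallskip\noindent\textbf{Problem (ISLQ$'$):} Find an equivalent pair $(N,R)$.

\medskip
For any pair $\Theta=(N,R)$, define $P=P(\Theta)$, $H=H(\Theta)$ and $G=G(\Theta)$ by
\begin{align*}
&\mathcal L_{K_\T}P+N+K_\T^\top RK_\T=0,\qquad H=R+D^\top PD+\int_{\mathcal E}F^\top PF\,d\lambda,\\
&G=B^\top P+D^\top PC+\int_{\mathcal E}F^\top PE\,d\lambda+HK_\T.
\end{align*}
These three maps are linear in $\Theta$. By Lemma \ref{l:lyap}, $H$ is order preserving, and $P,H>0$ if $\Theta>0$. In terms of the Q-function matrix of \cite{Du}, $H=Q_{uu}$ and $G=Q_{ux}+Q_{uu}K_\T$. Expanding in $v=u-K_\T x$ gives
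\begin{equation}\label{adv}
\mathcal M_P(x,u)+x^\top Nx+u^\top Ru=2v^\top Gx+v^\top Hv.
\end{equation}

\begin{definition}\label{d:round}
A \emph{Q-function evaluation} at $\Theta$ returns $G(\Theta)$ and $H(\Theta)$. A \emph{moment evaluation} at $L\in\R^{m\times n}$ returns $\dot S(L)=\frac{d}{dt}S(K_\T+tL)|_{t=0}$. A \emph{round} consists of at most one evaluation of each kind.
\end{definition}

The next lemma collects the basic facts. For diffusions, part 3) is the kernel characterization of \cite{Gunther}.

\begin{lemma}\label{l:basic}
\begin{enumerate}[1)]
\item For every $v\in L^2_{\mathbb F}$, the control $u=K_\T X+v$ gives an admissible $z$. For every pair $\Theta$,
\begin{equation}\label{cost}
\J_\Theta(z)=\tr(P(\Theta)\Sigma_0)+\E\int_0^\infty\big(2v^\top G(\Theta)X+v^\top H(\Theta)v\big)ds.
\end{equation}
\item $\tr(\Theta\dot S(L))=2\tr(L^\top G(\Theta)\Sigma)$ for all $\Theta$ and $L$.
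\item A pair $\Theta>0$ is equivalent if and only if $G(\Theta)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $P_0>0$ with $\mathcal L_{K_\T}P_0=-2I$. Then $\mathcal M_{P_0}(x,K_\T x+v)\le-|x|^2+c|v|^2$ for some $c$, so \eqref{ito} gives $X\in L^2_{\mathbb F}$. In particular, $\E|X(t)|^2\to0$ along a sequence $t\to\infty$. Now \eqref{ito} and \eqref{adv} yield \eqref{cost}.

For small $t$, \eqref{cost} gives
\[
J_\Theta(K_\T+tL)=\tr(P\Sigma_0)+\tr\big((2tL^\top G+t^2L^\top HL)\Sigma_{K_\T+tL}\big).
\]
Differentiating at $t=0$ proves 2). If $\Theta$ is equivalent, this derivative vanishes for all $L$, so $G=0$. Conversely, if $G=0$ and $\Theta>0$, then \eqref{cost} is minimized exactly at $v=0$, whatever the initial state.
\end{proof}

By \cite[Propositions 3.1 and 3.2 and Theorem 4.1]{Du}, both algorithms of that paper are meant to implement the recursion
\begin{equation}\label{old}
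K^{(i+1)}=K_\T-H^{-1}G,\qquad N^{(i+1)}=N^{(i)}+G^\top H^{-1}G,
\end{equation}
where $G$ and $H$ are evaluated at $(N^{(i)},R)$. Convergence is asserted whenever $0<N^{(0)}<N$ for an equivalent pair $(N,R)$. The following example contradicts this.

\begin{proposition}\label{p:counter}
Let $n=m=2$, $A=-\diag(1,3)$, $B=C=E(e)=I$, $D=F(e)=0$, $\lambda(\mathcal E)=1$, $N_\T=\diag(1,5)$ and $R=R_\T=I$. There are initial weights $0<N^{(0)}<N_\T$, arbitrarily close to $N_\T$, for which \eqref{old} gives $\|N^{(i)}\|\to\infty$ and $\|K^{(i)}\|\to\infty$.
\end{proposition}

\begin{proof}
We have $\mathcal L_{-I}P=AP+PA$, so $-I$ is a stabilizer. For this gain, $P(\Theta_\T)=I$ and $G(\Theta_\T)=0$. Hence $K_\T=-I$. At the pair $(N_\T-Z,I)$ we have $H=I$ and $G=-Y(Z)$, where
\[
Y(Z)=\begin{bmatrix}Z_{11}/2&Z_{12}/4\\ Z_{12}/4&Z_{22}/6\end{bmatrix}.
\]
For $0<t\le1/4$, take $N^{(0)}=N_\T-Z$ with $Z=t\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]+\frac{t^2}{64}I$. Then $0<Z<I$, so $0<N^{(0)}<N_\T$. For $w=(1,-1)^\top$, we have $w^\top Zw=t^2/32$, while the first entry of $Y(Z)w$ exceeds $t/4$. Therefore
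\[
w^\top(N^{(1)}-N_\T)w=|Y(Z)w|^2-w^\top Zw>0.
\]
The sequence $N^{(i)}$ is nondecreasing. If it were bounded, its increments $Y(N_\T-N^{(i)})^2$ would tend to zero. Since $Y$ is invertible, this would force $N^{(i)}\to N_\T$, contradicting the last display. Thus $\|N^{(i)}\|\to\infty$. The norm of $K^{(i+1)}=K_\T+Y(N_\T-N^{(i)})$ then tends to infinity as well.
\end{proof}

The proof in \cite{Du} infers $\mathcal L_KY<0$ from $Y>0$ and the fact that $K$ is a stabilizer. This is the converse of the implication in Lemma \ref{l:lyap}, and it fails in general. With $C=\sqrt2I$ and $E=0$, the same example applies to \cite[Theorem 3.2]{Sun}.

\section{A Projected Inverse Q-Learning Algorithm}
This section develops an algorithm that uses \eqref{old} only to form its output. The weights themselves are moved by projections.

\subsection{Stability and Convergence Rate}
Fix $\Theta^{(0)}=(N^{(0)},R^{(0)})>0$. The search set is
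\[
\W=\{(N,R^{(0)}):N\ge N^{(0)}\}\ \text{ for (ISLQ)},\qquad \W=\{\Theta:\Theta\ge\Theta^{(0)}\}\ \text{ for (ISLQ$'$)}.
\]
Its equivalent pairs form the closed convex set $\W^*=\W\cap\ker G$. Put $H_0=H(\Theta^{(0)})$, $J_0=J_{\Theta^{(0)}}(K_\T)$ and
\[
U=S(K_\T)+\diag\big(0,\tfrac{J_0}{m}(R^{(0)})^{-1}\big)>0 .
\]
We measure residuals by the inner product $\langle\cdot,\cdot\rangle_0$, with norm $\|\cdot\|_0$, and pairs by the Euclidean norm $\|\cdot\|_w$, where
\[
\langle G,G'\rangle_0=\tr(G^\top H_0^{-1}G'\Sigma),\qquad \|Z\|_w^2=\tr\big(Z(\Theta^{(0)})^{-1}ZU\big).
\]

\begin{algorithm}[H]
\caption{Projected Inverse Q-Learning}\label{alg}
Choose $\Theta^{(0)}>0$, and repeat the following for $i=0,1,2,\dots$

1: \textbf{Q-function Evaluation}: Obtain $G_i=G(\Theta^{(i)})$ and $H_i=H(\Theta^{(i)})$. If $G_i=0$, stop and return $\Theta^{(i)}$.

2: \textbf{Moment Evaluation}: Obtain $S_i=\dot S(H_0^{-1}G_i)$.

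3: \textbf{Averaging}: With $\omega_i=\|G_i\|_0^{-2}$ and $\tau_i=\sum_{j\le i}\omega_j$, set
\[
(\bar\Theta^{(i)},\bar G_i,\bar H_i,\bar S_i)=\tau_i^{-1}\sum_{j\le i}\omega_j(\Theta^{(j)},G_j,H_j,S_j).
\]
4: \textbf{Policy Improvement}: With $\Delta_i=\bar G_i^\top\bar H_i^{-1}\bar G_i$, output
\[
\widehat K^{(i)}=K_\T-\bar H_i^{-1}\bar G_i,\qquad \widehat\Theta^{(i)}=\bar\Theta^{(i)}+\diag(\Delta_i,0).
\]
5: \textbf{Weight Update}: Let $\Theta^{(i+1)}$ be the $\|\cdot\|_w$-projection of $\Theta^{(i)}$ onto
\begin{align*}
\mathcal C_i&=\{\Theta\in\W:\tr(\Theta S_i)=\tr(\Theta\bar S_i)=0\}&&\text{(two-cut version), or}\\
\mathcal C_i&=\{\Theta\in\W:\tr(\Theta S_j)=0\text{ for all }j\le i\}&&\text{(full version).}
\end{align*}
If $\mathcal C_i$ is empty, stop and report that $\W^*$ is empty.
\end{algorithm}

If the algorithm stops in Step 1 at index $i$, we put $\widehat\Theta^{(k)}=\bar\Theta^{(k)}=\Theta^{(i)}$, $\widehat K^{(k)}=K_\T$ and $\Delta_k=0$ for $k\ge i$. Step 5 is a convex program in known quantities and uses no evaluation. By linearity, $\bar G_i=G(\bar\Theta^{(i)})$ and $\bar H_i=H(\bar\Theta^{(i)})$. Lemma \ref{l:basic} gives
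\begin{equation}\label{cut}
\tr(\Theta S_i)=2\langle G(\Theta),G_i\rangle_0,\qquad \tr(\Theta\bar S_i)=2\langle G(\Theta),\bar G_i\rangle_0.
\end{equation}
In particular, $\W^*\subset\mathcal C_i$.

The map $G$ involves $\mathcal L_{K_\T}^{-1}$, which can be arbitrarily large. The following proposition shows that the optimality of the expert removes this dependence.

\begin{proposition}\label{p:key}
Let $\Theta^*$ be an equivalent pair and $H^*=H(\Theta^*)$. Then every pair $Z$ satisfies
\begin{equation}\label{bessel}
\tr\big(G(Z)^\top(H^*)^{-1}G(Z)\Sigma\big)\le\tr\big(Z(\Theta^*)^{-1}Z\,S(K_\T)\big).
\end{equation}
Consequently, if $\Theta^{(0)}\le\Theta^*\le\kappa\Theta^{(0)}$, then
\begin{equation}\label{lip}
\|G(Z)\|_0^2\le\kappa\|Z\|_w^2.
\end{equation}
\end{proposition}

\begin{proof}
Denote the left side of \eqref{bessel} by $\rho$, and let $z_\T=(X_\T,K_\T X_\T)$ be the expert's trajectory. Put $v(s)=(H^*)^{-1}G(Z)X_\T(s-)$. Let $\zeta=(Y,K_\T Y+v)$ solve \eqref{sys} with $Y(0)=0$. For each $t\in\R$, the process $z_\T+t\zeta$ is the solution driven by $u=K_\T X+tv$. Hence $\zeta\in L^2_{\mathbb F}$, and \eqref{cost} gives, for every pair $\Theta$,
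\[
\J_\Theta(z_\T+t\zeta)=\tr(P(\Theta)\Sigma_0)+\E\int_0^\infty\big[2t\,v^\top G(\Theta)(X_\T+tY)+t^2v^\top H(\Theta)v\big]ds.
\]
Compare the coefficients of $t$ for $\Theta=Z$, and those of $t^2$ for $\Theta=\Theta^*$. Since $G(\Theta^*)=0$, we obtain
\[
\E\int_0^\infty\zeta^\top Zz_\T\,ds=\E\int_0^\infty v^\top G(Z)X_\T\,ds=\rho,\qquad
\J_{\Theta^*}(\zeta)=\E\int_0^\infty v^\top H^*v\,ds=\rho.
\]
The Cauchy--Schwarz inequality now yields
\[
\rho^2\le\J_{\Theta^*}(\zeta)\;\E\int_0^\infty z_\T^\top Z(\Theta^*)^{-1}Zz_\T\,ds=\rho\,\tr\big(Z(\Theta^*)^{-1}Z\,S(K_\T)\big).
\]
The equality holds because $Z(\Theta^*)^{-1}Z$ is block diagonal. This proves \eqref{bessel}. Inequality \eqref{lip} follows from $H_0^{-1}\le\kappa(H^*)^{-1}$, $(\Theta^*)^{-1}\le(\Theta^{(0)})^{-1}$ and $S(K_\T)\le U$.
\end{proof}

We next examine the outputs. The stability assertion below is the argument of \cite[Theorem 3.1]{Du}, which the counterexample does not affect.

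\begin{theorem}[Stability and excess cost]\label{t:stab}
Each $\widehat K^{(k)}$ is a stabilizer and is the optimal gain for $\widehat\Theta^{(k)}>0$, with value matrix $P(\bar\Theta^{(k)})$. If $\Theta^*$ is equivalent and $\Theta^*\le\kappa\Theta^{(0)}$, then
\begin{equation}\label{transfer}
J_{\Theta^*}(\widehat K^{(k)})-J_{\Theta^*}(K_\T)\le\kappa\tr(\Delta_k\Sigma)\le\kappa\|G(\bar\Theta^{(k)})\|_0^2.
\end{equation}
\end{theorem}

\begin{proof}
Drop the index $k$. Since $\bar\Theta\in\W$, we have $\widehat\Theta\ge\bar\Theta\ge\Theta^{(0)}$, $\bar H\ge H_0$ and $P=P(\bar\Theta)>0$. Adding $x^\top\Delta x$ to \eqref{adv} gives
\[
\mathcal M_P(x,u)+x^\top\widehat Nx+u^\top\widehat Ru=(u-\widehat Kx)^\top\bar H(u-\widehat Kx).
\]
Taking $u=\widehat Kx$ shows that $\mathcal L_{\widehat K}P<0$, so $\widehat K$ is a stabilizer. Integrating along admissible solutions shows that its trajectory $\hat z$ minimizes $\J_{\widehat\Theta}$, with value matrix $P$. It also gives $\J_{\widehat\Theta}(z_\T)-\J_{\widehat\Theta}(\hat z)=\tr(\Delta\Sigma)$.

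The admissible solutions starting at $\xi$ form an affine space. If $z_0$ minimizes the quadratic form $\J_\Theta$ on this space, then $\J_\Theta(z)-\J_\Theta(z_0)=\J_\Theta(z-z_0)$. Apply this to $\Theta^*$ and to $\widehat\Theta$, and use $\Theta^*\le\kappa\widehat\Theta$:
\[
\J_{\Theta^*}(\hat z)-\J_{\Theta^*}(z_\T)=\J_{\Theta^*}(\hat z-z_\T)\le\kappa\J_{\widehat\Theta}(z_\T-\hat z)=\kappa\tr(\Delta\Sigma).
\]
The second inequality in \eqref{transfer} follows from $\bar H\ge H_0$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Convergence and rate]\label{t:main}
Suppose that $\W^*\neq\varnothing$. For Problem (ISLQ$'$) this holds for every $\Theta^{(0)}>0$. For Problem (ISLQ) it means that $N\ge N^{(0)}$ for some equivalent pair $(N,R^{(0)})$. Let $\Theta^*\in\W^*$ and $\Theta^*\le\kappa\Theta^{(0)}$.
\begin{enumerate}[1)]
\item In both versions of Algorithm \ref{alg}, for every $k\ge0$,
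\begin{equation}\label{abs}
J_{\Theta^*}(\widehat K^{(k)})-J_{\Theta^*}(K_\T)\le\frac{\kappa^2\|\Theta^*-\Theta^{(0)}\|_w^2}{(1+\sqrt2k)^2},
\end{equation}
and for every $k\ge1$,
\begin{equation}\label{rel}
J_{\Theta^*}(\widehat K^{(k)})\le\Big(1+\frac{\kappa^4}{k^2}\Big)J_{\Theta^*}(K_\T).
\end{equation}
For Problem (ISLQ$'$), if $\alpha\Theta^{(0)}\le\Theta_\T\le\beta\Theta^{(0)}$ with $\alpha>0$, then \eqref{rel} holds for the true weights $\Theta_\T$ with $\kappa=\beta/\alpha$.
\item In both versions, $\widehat\Theta^{(k)}$ converges to some $\Theta^\infty\in\W^*$, its value matrix converges to $P(\Theta^\infty)$, and $\widehat K^{(k)}\to K_\T$. For Problem (ISLQ$'$), the errors are $O(\theta^k)$ for some system-dependent $\theta<1$. The same holds for Problem (ISLQ) if $N>N^{(0)}$ for some equivalent pair $(N,R^{(0)})$.
\item In the full version, $\Theta^{(i)}$ is equivalent for some $i\le mn$. Thus $mn$ rounds suffice to find an equivalent pair.
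\end{enumerate}
\end{theorem}

\begin{proof}
For Problem (ISLQ$'$), the pair $\Theta_\T/\alpha$ lies in $\W^*$. Since $\W^*\subset\mathcal C_i$, the algorithm never stops in Step 5. The bounds are trivial after a stop in Step 1, so we consider indices with $G_i\ne0$.

1) By \eqref{cut}, $G_{i+1}$ is orthogonal to both $G_i$ and $\bar G_i$. We have $\tau_{i+1}\bar G_{i+1}=\tau_i\bar G_i+\omega_{i+1}G_{i+1}$ and $\|\omega_iG_i\|_0^2=\omega_i$. Induction therefore gives $\|\tau_k\bar G_k\|_0^2=\tau_k$, that is,
\begin{equation}\label{harm}
\|\bar G_k\|_0^2=1/\tau_k.
\end{equation}
The projection inequality gives, for every $\Theta\in\W^*$,
\begin{equation}\label{fejer}
\|\Theta^{(i+1)}-\Theta\|_w^2+\|\Theta^{(i+1)}-\Theta^{(i)}\|_w^2\le\|\Theta^{(i)}-\Theta\|_w^2.
\end{equation}
By orthogonality and \eqref{lip},
\begin{equation}\label{step}
\|G_i\|_0^2+\|G_{i+1}\|_0^2=\|G(\Theta^{(i+1)}-\Theta^{(i)})\|_0^2\le\kappa\|\Theta^{(i+1)}-\Theta^{(i)}\|_w^2.
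\end{equation}
Sum \eqref{step} over $i<k$, add $\|G_k\|_0^2\le\kappa\|\Theta^{(k)}-\Theta^*\|_w^2$, and use \eqref{fejer}. This gives
\begin{equation}\label{sum}
\|G_0\|_0^2+2\sum_{i=1}^k\|G_i\|_0^2\le\kappa\|\Theta^*-\Theta^{(0)}\|_w^2.
\end{equation}
By the Cauchy--Schwarz inequality, the left side multiplied by $\tau_k=\sum_{i\le k}\|G_i\|_0^{-2}$ is at least $(1+\sqrt2k)^2$. Together with \eqref{harm} and \eqref{transfer}, this proves \eqref{abs}.

The pair $Z=\Theta^*-\Theta^{(0)}$ satisfies $0\le Z\le\kappa\Theta^{(0)}$. Hence $Z(\Theta^{(0)})^{-1}Z\le\kappa^2\Theta^{(0)}$, and
\[
\|Z\|_w^2\le\kappa^2\tr(\Theta^{(0)}U)=2\kappa^2J_0\le2\kappa^2J_{\Theta^*}(K_\T).
\]
This proves \eqref{rel}. The ratio of the two costs in \eqref{rel} is unchanged when $\Theta^*$ is scaled, so the choice $\Theta^*=\Theta_\T/\alpha$ gives the last assertion.

2) We may assume that the algorithm does not stop. By \eqref{fejer}, the sequence $\Theta^{(i)}$ is bounded. By \eqref{sum}, $G_i\to0$, so a cluster point $\Theta^\infty$ lies in $\W^*$. Then \eqref{fejer} forces $\Theta^{(i)}\to\Theta^\infty$. Since $\tau_k\to\infty$, the averages $\bar\Theta^{(k)}$ have the same limit. As $\bar G_k\to0$ and $\bar H_k\ge H_0$, the three stated limits follow.

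In the two cases where a linear rate is claimed, $\W^*$ contains a point $\Theta^\circ$ of the relative interior of $\W$. For (ISLQ$'$), take $\Theta^\circ=2\Theta^*$. Choose $r>0$ such that $\W$ contains the closed ball of radius $r$ about $\Theta^\circ$ in its affine hull. Let $\Theta'$ be the zero of $G$ in this hull that is nearest to $\Theta^{(i)}$. By linearity of $G$, the distance $t=\|\Theta'-\Theta^{(i)}\|_w>0$ is at most $c\|G_i\|_0$, with $c$ independent of $i$. The point
\[
\frac{r\Theta'+t\Theta^\circ}{r+t}=\frac r{r+t}\Theta^{(i)}+\frac t{r+t}\Big(\Theta^\circ+\frac rt(\Theta'-\Theta^{(i)})\Big)
\]
lies in $\W^*$. By \eqref{fejer}, its distance from $\Theta^{(i)}$ is at most $t(1+\|\Theta^{(0)}-\Theta^\circ\|_w/r)$. Hence $d_i=\operatorname{dist}(\Theta^{(i)},\W^*)$ satisfies $d_i\le\mu\|G_i\|_0$ for a constant $\mu$.

Now \eqref{fejer} and \eqref{step} give $d_{i+1}^2\le(1-\kappa^{-1}\mu^{-2})d_i^2$. Thus $\|\bar G_k\|_0\le\|G_k\|_0\le\sqrt\kappa\,d_k$ decays geometrically. Inequality \eqref{fejer} also gives $\|\Theta^{(i)}-\Theta^\infty\|_w\le2d_i$, so
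\[
\|\bar\Theta^{(k)}-\Theta^\infty\|_w\le\frac{2\mu}{\tau_k}\sum_{i\le k}\sqrt{\omega_i}\le2\mu\sqrt{\frac{k+1}{\tau_k}}\le2\mu\sqrt{k+1}\,\|G_k\|_0.
\]
The linear rate of the outputs follows.

3) In the full version, \eqref{cut} makes $G_0,G_1,\dots$ mutually orthogonal in $\R^{m\times n}$. At most $mn$ of them are nonzero.
\end{proof}

\begin{remark}
If \eqref{old} converges, its limit is an equivalent weight $N\ge N^{(0)}$. So Theorem \ref{t:main} covers every case in which that recursion succeeds.

For the exact solution of Problem (ISLQ), even this order condition can be dropped. In the full version, replace the projection by any pair $(N,R^{(0)})>0$ that satisfies the cuts. The residuals remain orthogonal. Within $mn$ rounds, either an equivalent pair is found, or no such choice exists and the problem has no solution.
\end{remark}

\subsection{Implementation of Algorithm 1}
Both evaluations can be computed from one set of off-policy data. Apply any square integrable behavior control on $[0,t_l]$, and let $0=t_0<\dots<t_l$. With $z=(X,u)$ and $v=u-K_\T X$, record
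\[
\Lambda_j=\E\int_{t_{j-1}}^{t_j}zz^\top ds,\qquad \Xi_j=\E\big[X(t_j)X(t_j)^\top-X(t_{j-1})X(t_{j-1})^\top\big].
\]
As in \cite{Du}, these expectations are taken to be exact. The next lemma restates the regression of \cite[Lemma 4.1]{Du} in our variables.

\begin{lemma}
If $\Lambda_1,\dots,\Lambda_l$ span $\mathbb S^{n+m}$, then $(P(\Theta),G(\Theta),H(\Theta))$ is the unique solution in $\mathbb S^n\times\R^{m\times n}\times\mathbb S^m$ of
\begin{equation}\label{data}
\E\int_{t_{j-1}}^{t_j}(2v^\top GX+v^\top Hv)ds-\tr(P\Xi_j)=\tr(\Theta\Lambda_j),\qquad j=1,\dots,l.
\end{equation}
\end{lemma}

\begin{proof}
It is a solution by \eqref{ito} and \eqref{adv}. For a solution of the homogeneous system, \eqref{ito} and the spanning condition give $\mathcal M_P(x,K_\T x+v)=2v^\top Gx+v^\top Hv$ for all $x$ and $v$. Taking $v=0$ gives $\mathcal L_{K_\T}P=0$. Thus $P=0$, and then $G=0$ and $H=0$.
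\end{proof}

The coefficients of \eqref{data} are determined by $\Lambda_j$, $\Xi_j$ and $K_\T$. In coordinates, least squares therefore provides a fixed matrix $\Phi$ that maps $\Theta$ to $(P,G,H)$. A Q-function evaluation is one product with $\Phi$. By Lemma \ref{l:basic}, $\dot S(L)$ represents the linear functional $\Theta\mapsto2\tr(L^\top G(\Theta)\Sigma)$, so a moment evaluation is one product with $\Phi^\top$. A single further product with $\Phi^\top$ gives $\Sigma$, because $\tr(N\Sigma)=\tr(P(N,0)\Sigma_0)$.

\section{Lower Bounds on the Number of Rounds}
We now ask whether the same evaluations could be used more efficiently. A \emph{$k$-round method} is a deterministic procedure that is given $K_\T$, $\Sigma_0$, $\Sigma$ and $\Theta^{(0)}$, performs $k$ adaptively chosen rounds in the sense of Definition \ref{d:round}, and outputs a pair $\widehat\Theta>0$. Its computations are unrestricted. Algorithm \ref{alg} and recursion \eqref{old} are such methods. For a pair $\Theta>0$ with optimal gain $K_\Theta$, write
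\[
\operatorname{err}(\Theta)=J_{\Theta_\T}(K_\Theta)-J_{\Theta_\T}(K_\T).
\]
Let $\mathcal P$ be the class of instances with $\Sigma_0=I$, $\Theta^{(0)}=I$, $R_\T=I$ and $I<N_\T\le4I$. All of them satisfy the hypotheses of \cite[Theorem 3.2]{Du}. Put $p=\lfloor(n-m)/2\rfloor$.

\begin{theorem}[Lower bounds]\label{t:lower}
Let $k\ge1$, and fix a $k$-round method.
\begin{enumerate}[1)]
\item If $4k+2\le m(p-1)$, its output is not equivalent on some instance in $\mathcal P$.
\item If $m=1$ and $n\ge8k+7$, some instance in $\mathcal P$ with $\|\Theta_\T-\Theta^{(0)}\|_w^2\le27$ has
\[
\operatorname{err}(\widehat\Theta)\ge\frac1{12(4k+3)^2}.
\]
\item If $m=1$, $n\ge2k+5$, and the method uses no moment evaluation, some instance in $\mathcal P$ has $\operatorname{err}(\widehat\Theta)\ge\operatorname{err}(\Theta^{(0)})=1/3$.
\end{enumerate}
Parts 1) and 3) remain true if each Q-function evaluation also returns $P(\Theta)$ and the whole Q-function matrix of \cite{Du}.
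\end{theorem}

The proof hides an arbitrary contraction in the jump coefficients.

\begin{lemma}\label{l:embed}
Let $M\in\R^{mp\times mp}$ and $a^*\in\R^{mp}$ satisfy $\|M\|\le1$ and $|a^*|=1$. Put $b=-Ma^*/(3m)$. There is an instance in $\mathcal P$, with state blocks $x_1,x_2\in\R^p$ and $x_3\in\R^m$, that has the following properties.
\begin{enumerate}[(a)]
\item $K_\T$ and $\Sigma$ depend only on $b$.
\item For every pair $\Theta=(N,R)$, we have $H=R+\frac1m\tr(N_{33})I$. Only the first $p$ columns of $G$ can be nonzero, and their rows, stacked into a vector, equal
\begin{equation}\label{g}
g(\Theta)=\tfrac1mM\vect(N_{23})+(H\otimes I_p)b.
\end{equation}
\item Given $b$, a Q-function evaluation is determined by one product with $M$, and a moment evaluation by one product with $M^\top$.
\item If $m=1$, then $\operatorname{err}(\Theta)=3|g(\Theta)|^2/H^2$ for all $\Theta>0$.
\item If $m=1$, then $\|\Theta_\T-\Theta^{(0)}\|_w^2\le27$.
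\end{enumerate}
There is also an instance in $\mathcal P$ satisfying (a)--(d) in which $P(\Theta)$ depends only on $\Theta$ and $b$.
\end{lemma}

\begin{proof}
If $n-m$ is odd, the one remaining coordinate is left uncoupled from the others and from the control, and we omit it from the notation. Split $M$ into $p\times p$ blocks $M_{jr}$ and $b$ into blocks $b_j\in\R^p$, where $1\le j,r\le m$. The matrix $\frac1m\sum_{j,r}M_{jr}^\top M_{jr}$ is the average of the diagonal blocks of $M^\top M$. So we may define
\[
\Pi=\Big(I-\frac1m\sum_{j,r}M_{jr}^\top M_{jr}\Big)^{1/2}.
\]
Take $A=-\frac12I$ and $B=C=D=0$, and use finitely many marks. For each $(j,r)$ there are two marks of intensity $1/m$, whose jumps $E(e)x+F(e)u$ are
\[
\big(0,\ M_{jr}^\top x_1,\ u_j\e_r\big)\qquad\text{and}\qquad\big(0,\ -M_{jr}^\top x_1,\ (b_j^\top x_1)\e_r\big).
\]
One last mark has intensity $2$ and jump $(0,\Pi x_1,0)$. Define $(K_\T x)_j=b_j^\top x_1$.

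Let $K$ be any gain that depends only on $x_1$. Then $\mathcal L_KP=-P+\mathcal N_KP$, where $\mathcal N_K$ is the jump term. It preserves semidefiniteness, is supported on the $(1,1)$ block, and does not involve $P_{11}$. Hence $\mathcal N_K^2=0$ and $\mathcal L_K(I+\mathcal N_KI)=-I$, so $K$ is a stabilizer. Moreover, the solution of $\mathcal L_KP+N+K^\top RK=0$ agrees with $N$ outside the $(1,1)$ block. Substituting $P_{23}=N_{23}$ and $P_{33}=N_{33}$ into the definitions of $H$ and $G$ gives (b).

Let $V\in\R^{p\times m}$ satisfy $\vect V=a^*$, and set
\[
\Gamma=\begin{bmatrix}0\\V\\I_m\end{bmatrix},\qquad N_\T=I+\Gamma\Gamma^\top+\frac1n\diag(I_{n-m},0),\qquad R_\T=I.
\]
Then $I<N_\T\le4I$, $H(\Theta_\T)=3I$ and $g(\Theta_\T)=0$. By \eqref{cost}, $K_\T$ is optimal for $\Theta_\T$, so the instance lies in $\mathcal P$.

Since $X_1(s)=e^{-s/2}X_1(0)$ under every control, $\E\int_0^\infty X_1X_1^\top ds=I$. Integrate the equation for $\E[XX^\top]$ under $K_\T$. The cross terms of the paired marks cancel, and we obtain
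\[
\Sigma=\diag\big(I,\ 3I,\ (1+2|b|^2/m)I\big).
\]
This proves (a). It also gives $\tr(\Theta\dot S(L))=2c^\top g(\Theta)$, where $c$ stacks the rows of the first $p$ columns of $L$. By \eqref{g}, this functional of $\Theta$ is determined by $c$, $M^\top c$ and $b$. Together with (b), this proves (c).

For $\Theta>0$, the gain $K=K_\T-H^{-1}G$ depends only on $x_1$. Evaluating $K$ in place of $K_\T$ leaves $P_{23}$ and $P_{33}$ unchanged, so its residual is $G+H(K-K_\T)=0$. Identity \eqref{cost}, written for the stabilizer $K$, shows that $K=K_\Theta$. Then \eqref{cost} for $\Theta_\T$ gives $\operatorname{err}(\Theta)=3\|H^{-1}G\|_F^2$, which proves (d). For $m=1$ we have $\|N_\T-I\|_F\le3$ and $\Sigma\le3I$, which proves (e).

For the last assertion, note that $\|M\|_F^2\le mp$. We can therefore choose $\Pi_1,\dots,\Pi_{p^2}\in\R^{p\times p}$ with
\[
\frac1m\sum_{j,r}\vect(M_{jr}^\top)\vect(M_{jr}^\top)^\top+\sum_l\vect(\Pi_l)\vect(\Pi_l)^\top=pI.
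\]
Replace the last mark by marks of intensity $2$ with jumps $(0,\Pi_lx_1,0)$. The $(1,1)$ block of $\mathcal N_{K_\T}P$ becomes
\[
2p\tr(P_{22})I+\frac2m\tr(P_{33})\sum_jb_jb_j^\top,
\]
so $P(\Theta)$ depends only on $\Theta$ and $b$. The block $\Sigma_{22}$ becomes $(1+2p^2)I$, and the proofs of (a)--(d) are otherwise unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
For 1) and 2), let $q=4k+3$ and $f_1=\e_1\otimes\e_1\in\R^m\otimes\R^p$. The space $\mathcal Y=\R f_1\oplus(\R^m\otimes\e_1^\perp)$ has dimension $1+m(p-1)\ge q$. For orthonormal $f_1,\dots,f_q\in\mathcal Y$ and orthonormal $w_1,\dots,w_q\in\R^{mp}$, put $f_{q+1}=0$ and
\[
M=\frac12\sum_{l=1}^q(f_l-f_{l+1})w_l^\top,\qquad a^*=\frac1{\sqrt q}\sum_{l=1}^qw_l.
\]
Then $\|M\|\le1$ and $b=-f_1/(6m\sqrt q)$. By Lemma \ref{l:embed}, the initial information does not depend on the remaining vectors, and $k$ rounds can be answered with $2k$ products.

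We choose the vectors while the method runs, starting with $f_1$ and an arbitrary $w_1$. Suppose that $f_l$ and $w_l$ have been fixed for $l\le2i+1$ after $i$ products.
\begin{itemize}
\item If the next product is $Ma$, choose $w_{2i+2}$ so that $a$ lies in the span of $w_1,\dots,w_{2i+2}$.
\item If it is $M^\top c$, choose $f_{2i+2}$ so that the projection of $c$ onto $\mathcal Y$ lies in the span of $f_1,\dots,f_{2i+2}$.
\end{itemize}
In either case, extend both families arbitrarily up to index $2i+3$. The product then has the same value for every completion of the families.

After $2k$ products the method outputs $\widehat\Theta$. Choose $w_{4k+2}$ so that $\hat a=\vect(\widehat N_{23})$ lies in the span of $w_1,\dots,w_{4k+2}$, and complete the families. On the resulting instance the method receives the same answers and returns the same output. Moreover, $w_q^\top\hat a=0$.

The vector $\phi=\sum_{l\le q}f_l$ satisfies $\phi^\top M=\frac12w_q^\top$. Also, $f_2,\dots,f_q$ are orthogonal to $\R^m\otimes\e_1$. With $H=H(\widehat\Theta)>0$, equation \eqref{g} therefore gives
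\[
\phi^\top g(\widehat\Theta)=-\frac{H_{11}}{6m\sqrt q}\ne0.
\]
This proves 1). If $m=1$, then $|\phi|=\sqrt q$ gives $|g(\widehat\Theta)|/H\ge1/(6q)$. Parts (d) and (e) of Lemma \ref{l:embed} now prove 2).

For 3), we have $p\ge k+2$. For orthonormal $w_1,\dots,w_{k+2}\in\R^p$, take
\[
M=\sum_{l=1}^{k+1}\e_{l+1}w_l^\top+\e_1w_{k+2}^\top,\qquad a^*=w_{k+2},\qquad b=-\e_1/3.
\]
Choose $w_l$ so that the vector in the $l$-th product lies in the span of $w_1,\dots,w_l$. Then choose $w_{k+1}$ so that $\hat a$ lies in the span of $w_1,\dots,w_{k+1}$. The answers are again consistent, and $\e_1^\top M\hat a=0$. Hence $\operatorname{err}(\widehat\Theta)\ge3|b|^2=1/3$. This equals $\operatorname{err}(\Theta^{(0)})$, because $N^{(0)}_{23}=0$.

Finally, the remaining block of the Q-function matrix in \cite{Du} is $Q_{xx}=\mathcal L_0P+N+P$. By \eqref{adv} with $u=0$, it is determined by $P$, $G$, $H$ and $K_\T$. The proofs of 1) and 3) do not use (e), so they apply to the second instance of Lemma \ref{l:embed}. This gives the last assertion.
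\end{proof}

We compare these bounds with Theorem \ref{t:main}. If $n\ge2m+6$, then $p-1\ge n/4$. The least number of rounds that solves every instance in $\mathcal P$ exactly therefore lies between $(mn-8)/16$ and $mn$.

Next let $m=1$ and $n\ge8k+7$, and consider the instances in $\mathcal P$ with $\|\Theta_\T-\Theta^{(0)}\|_w^2\le27$. Algorithm \ref{alg} produces $\widehat\Theta^{(k-1)}$ within $k$ rounds, so \eqref{abs} and Theorem \ref{t:lower} give
\[
\frac1{588k^2}\ \le\ \inf_{k\text{-round methods}}\ \sup_{\text{instances}}\ \operatorname{err}(\widehat\Theta)\ \le\ \frac{432}{k^2}.
\]

\section{Examples}
The following three comparisons are derived analytically. All concern Problem (ISLQ).

First take $n=m=1$, $A=-1$, $B=C=E=1$, $D=F=0$, $\lambda(\mathcal E)=1$ and $N_\T=R_\T=R=1$. Then $K_\T=-1$. For $0<N^{(0)}<1$, the gap $y_i=1-N^{(i)}$ in \eqref{old} satisfies $y_{i+1}=y_i-y_i^2/4$. Hence $y_i\to0$ and $1/y_{i+1}-1/y_i\to1/4$. The gain error $y_i/2$ is thus asymptotic to $2/i$. Algorithm \ref{alg} finds $N_\T$ in one round.

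Next consider Proposition \ref{p:counter}, where \eqref{old} diverges. All residuals there are symmetric $2\times2$ matrices, so at most three can be nonzero and mutually orthogonal. The full version of Algorithm \ref{alg} finds $N_\T$ within three rounds from the same initial weight.

Finally, the example in \cite[Section 5]{Du} has $n=2$, $m=1$, $R=R_\T=5$ and $N^{(0)}=0.01I<N_\T=\diag(1,3)$. With exact evaluations, the full version finds an exactly equivalent weight within two rounds.

\section{Conclusion}
One moment evaluation per round gives inverse Q-learning for jump-diffusion systems a relative error bound $\kappa^4/k^2$ that does not depend on the system. The algorithm converges from every positive definite start when both weights are learned, and under the hypothesis of \cite{Du} when the input weight is prescribed. For deterministic methods in the evaluation model of Section 4, and in the stated ranges of dimension, the orders $mn$ and $k^{-2}$ cannot be improved.

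The $k^{-2}$ lower bound concerns the absolute estimate \eqref{abs}. We do not claim that the relative estimate \eqref{rel} or its power of $\kappa$ is optimal. The bounds count evaluations, not arithmetic operations or samples. Randomized methods and errors in the estimated moments are left open.

\begin{thebibliography}{99}
\bibitem{Abbeel} P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. \emph{Proc. ICML}, 2004.
\bibitem{Bauschke} H. H. Bauschke and J. M. Borwein. On projection algorithms for solving convex feasibility problems. \emph{SIAM Review} 38 (1996), 367--426.
\bibitem{Cai} Q. Cai, M. Hong, Y. Chen and Z. Wang. On the global convergence of imitation learning: A case for linear quadratic regulator. arXiv:1901.03674.
\bibitem{Craig} E. J. Craig. The $N$-step iteration procedures. \emph{J. Math. and Phys.} 34 (1955), 64--73.
\bibitem{Deng} Q. Deng, G. Lan and Z. Lin. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.
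\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{Du} W. Du, N. Li, X. Li and Z. Q. Xu. Inverse optimal control for linear quadratic problem with Poisson jumps: Model-free inverse reinforcement learning approaches. arXiv:2607.03169.
\bibitem{Gunther} L. G\"unther, K. Handwerker, F. Th\"ommes, B. Varga and S. Hohmann. Infinite-horizon inverse linear-quadratic differential games with state- and control-dependent noise. arXiv:2608.17939.
\bibitem{Kalman} R. E. Kalman. When is a linear control system optimal? \emph{J. Basic Engineering} 86 (1964), 51--60.
\bibitem{Lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. arXiv:1309.5547.
\bibitem{Nem} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8 (1992), 153--175.
\bibitem{Ng} A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. \emph{Proc. ICML}, 2000.
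\bibitem{Nguyen} D. C. Nguyen and P. N. Dao. Data-driven inverse reinforcement learning of linear systems with model uncertainty: A convex optimization view. arXiv:2605.09164.
\bibitem{Sun} Z. Sun and G. Jia. Inverse reinforcement learning by expert imitation for the stochastic linear-quadratic optimal control problem. arXiv:2405.17085.
\bibitem{Xue} W. Xue, P. Kolaric, J. Fan, B. Lian, T. Chai and F. L. Lewis. Inverse reinforcement learning in tracking control based on inverse optimal control. \emph{IEEE Trans. Cybernetics} 52 (2022), 10570--10581.
\bibitem{Yu} M. Yu, L. Feng, L. Jiang and Y.-H. Ni. A convex optimization approach to model-free inverse optimal control with provable convergence. arXiv:2507.19965.
\bibitem{Zhou} L. Zhou and H. F. Walker. Residual smoothing techniques for iterative methods. \emph{SIAM J. Sci. Comput.} 15 (1994), 297--312.
\end{thebibliography}
\end{document}
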